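# Relative Arbitrage among $N$ Investors under Finite Supply and Market Clearing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether $N$ fully invested investors can all outperform a benchmark built from the market and their peers, when together they cannot own more than the whole of any company. They cannot, however small they are, in a locally nondegenerate market where the variance rate of each weight is at most a multiple of that weight. This includes volatility-stabilized markets.

We then let prices clear against noise traders, whose portfolio is a smooth diffusion with nondegenerate correlations and with weighted variances continuous up to the boundary. Among smooth feedback strategies with Lipschitz factors, relative arbitrage now exists if and only if the Fichera drift is nonzero at some boundary point. The best long-run rate at which these strategies can surely take over the noise traders' wealth is one quarter of the infimum of the excess growth rate. An exact price-taking equilibrium with arbitrage violates the supply constraint in every complete, locally nondegenerate market with a convex state space. Under clearing, approximate equilibria exist for small groups when all Fichera drifts are negative.

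## 1 Introduction

Stochastic Portfolio Theory [12] gives observable conditions under which the market portfolio can be beaten with probability one. The investor who does so is usually too small to affect prices. For a group of institutions two further facts matter. Each company has a finite number of shares, and whatever the group gains relative to the market is lost by the other shareholders. This paper studies relative arbitrage with both facts imposed.

Two sufficient conditions are central to the theory. R. Fernholz and Karatzas [13] showed that a positive lower bound on the excess growth rate produces relative arbitrage. In their volatility-stabilized markets it exists on every horizon [2]. D. Fernholz and Karatzas [11] characterized the optimal arbitrage and related its existence to a negative Fichera drift. Bayraktar and Xing [3] recently obtained an exact Fichera criterion on smooth domains, under an extra condition at the zeros of the drift. Prices are exogenous in all these works.

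Ichiba and Yang [16] introduced $N$ investors whose benchmark includes their peers and whose holdings enter the market coefficients; see [20] for the mean-field version. They attribute the arbitrage to noise traders, and leave the supply–demand mechanism and cooperation among investors for future work. Itkin [17] derived a master formula and sufficient conditions for relative arbitrage for one investor with a prescribed price impact.

Our first question is: *Can these arbitrages be carried out with the shares that exist?* Theorem 3.1 says no, for locally nondegenerate markets that satisfy an integral test. The test holds when the variance rate of each weight is at most a multiple of that weight, which is the regime of Fichera criteria. The coefficients may depend on the investors' holdings in any way that respects these bounds. Theorem 4.1 shows that the equilibrium of [16] is infeasible whenever it contains arbitrage. That theorem needs completeness, local nondegeneracy and a convex state space, but no condition at the boundary.

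Our second question is: *What remains when supply and demand determine prices?* We let the other shareholders follow a diffusion portfolio $\rho$ (Assumption 2), which is also the vector of market weights when the investors are passive. No impact parameter is introduced. The investors use solvent, smooth feedback strategies that begin and end at the market portfolio (Definition 2.2). In this model the response of prices restores the arbitrage, and both classical sufficient conditions become exact.

- All $N$ investors can beat the benchmark if and only if the Fichera drift of $\rho$ is nonzero at some boundary point. They can then do so on every horizon, with any total wealth below that of the market, and without short sales (Theorem 3.2).
- When all Fichera drifts are negative, a small group has approximate equilibria. Their cost per unit of target tends to the optimal arbitrage function of [11] (Theorem 4.2).
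- The best sure rate of exponential decay of the noise traders' share of wealth is one quarter of the infimum of the excess growth rate. It is achieved by making prices proportional to $\sqrt{\rho_i}$ (Theorem 4.3).

Several ingredients come from earlier work. Clearing against noise or reference traders appears in [8, 14], and our clearing rule is that of evolutionary finance [4]. It also describes a geometric mean market maker, studied for weights of finite variation in [10]. Our wealth equation has the form of the real-wealth dynamics of Bank and Baum [1] and the liquidity model of [5]. Çetin, Soner and Touzi [6] discovered that regular strategies cannot avoid a quadratic variation cost. Their one-dimensional pricing equation contains the quadratic optimization behind our constant $1/4$. Testing constrained portfolios against auxiliary drifts goes back to [7].

**Organization of this Paper.** Section 2 sets up the market and derives the wealth equation under clearing. Section 3 treats the existence of relative arbitrage. Section 4 treats equilibrium and cooperation in the $N$ player game. Section 5 discusses the scope of the results. Two barrier constructions are in Appendix A.

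## 2 The Market Model

### 2.1 Capitalizations, holdings and the benchmark

There are $n\ge2$ companies with one share each, and no money market. Total capitalization is the numéraire. The price vector is thus the vector $\mu(t)$ of market weights, with values in
$$\Delta=\{x\in(0,1)^n: x\cdot\mathbf 1=1\}.$$
We write $\mathbb T=\{v: v\cdot \mathbf 1=0\}$ for the tangent space, $\mathbf e_i$ for the unit vectors, and $'$ for the transpose. Initial values are deterministic.

Investor $\ell$ holds $h^\ell_i(t)$ shares of company $i$. Holdings are progressively measurable and self-financing, and wealth is nonnegative:
$$V^\ell(t)=h^\ell(t)\cdot\mu(t)=V^\ell(0)+\int_0^t h^\ell\cdot d\mu\ \ge 0,\qquad V^\ell(0)>0 .$$
Put $h=\sum_\ell h^\ell$ and $V=\sum_\ell V^\ell$. In the notation of [16], $h_i=N\mathcal Y_i/X_i$. In our units the benchmark of [16] is
$$\mathcal V(t)=\delta+(1-\delta)V(t)/N,\qquad \delta\in(0,1].$$

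**Definition 2.1.** A profile $(h^1,\dots,h^N)$ is *feasible* if $h_i\le1$ for all $i$. It is a *joint relative arbitrage* on $[0,T]$ if, for every $\ell$,
$$V^\ell(T)/V^\ell(0)\ge \mathcal V(T)/\mathcal V(0)\quad\text{a.s.},$$
with strict inequality with positive probability. It is *strong* if the inequalities are strict a.s.

Given preferences $c_\ell$, the investors' targets are
$$V^\ell(T)\ge e^{c_\ell}\mathcal V(T),\qquad \ell=1,\dots,N. \tag{2.1}$$
Let $\overline{e^c}=N^{-1}\sum_\ell e^{c_\ell}$. When targets are discussed we assume the necessary condition $(1-\delta)\overline{e^c}<1$ of [16], and set
$$\kappa=\frac{N\delta\,\overline{e^c}}{1-(1-\delta)\overline{e^c}},\qquad p_\ell=\frac{e^{c_\ell}}{N\overline{e^c}} .$$

**Proposition 2.1.**

1. *A joint relative arbitrage has $V(T)\ge V(0)$ a.s., strictly with positive probability. Conversely, if $V(T)>V(0)$ a.s., every division of $h$ in fixed positive proportions is a strong joint relative arbitrage.*
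2. *The targets (2.1) imply $V(T)\ge\kappa$. Conversely, if $V(T)\ge\kappa$ and $h^\ell=p_\ell h$, then $V^\ell(T)\ge e^{c_\ell}\mathcal V(T)\ge p_\ell\kappa$.*

*Proof.* Summing over $\ell$ with weights $V^\ell(0)$ gives $V(T)/V(0)\ge\mathcal V(T)/\mathcal V(0)$. The right side is a convex combination of $1$ and $V(T)/V(0)$, with positive weight on $1$. This proves part 1. Part 2 follows from the identity
$$e^{c_\ell}\mathcal V=p_\ell\big[\kappa+(1-\delta)\overline{e^c}\,(V-\kappa)\big].\qquad\square$$

So $\kappa$ is the fraction of the market that the group aims to own.

**Assumption 1** (local nondegeneracy). The weights stay in a relatively open convex set $\mathcal O\subset\Delta$ and satisfy $d\mu=b\,dt+s\,dW$, with $b,s$ progressively measurable. Put $a=ss'$. For each compact $K\subset\mathcal O$ there is a constant $C_K$ such that, whenever $\mu(t)\in K$,
$$|b(t)|\le C_K,\qquad C_K^{-1}|v|^2\le v\cdot a(t)v\le C_K|v|^2\quad(v\in\mathbb T).$$

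By Girsanov's theorem, an equivalent measure can give $\mu$ any bounded $\mathbb T$-valued drift until it leaves a compact subset of $\mathcal O$. When $\mathcal O=\Delta$, let $\tau_j$ be the first time that some weight is at most $1/j$. Let $\mathbb Q_j$ be the measure that removes the drift up to $\tau_j$.

### 2.2 Market clearing

Suppose that the remaining shares $1-h_i>0$ belong to noise traders, who allocate their wealth $1-V$ according to a portfolio $\rho(t)\in\Delta$. Clearing means $(1-h_i)\mu_i=(1-V)\rho_i$. With
$$y_i=-\log(1-h_i),\qquad Y=\rho\cdot y,$$
this is equivalent to
$$\mu_i=\frac{\rho_ie^{y_i}}{\sum_k\rho_ke^{y_k}},\qquad 1-V=\frac1{\sum_k\rho_ke^{y_k}}. \tag{2.2}$$
Jensen's inequality gives $V\ge1-e^{-Y}$. If the group holds the market portfolio, so that $h$ is a multiple of $\mathbf 1$, then $V=1-e^{-Y}$ and $\mu=\rho$.

**Assumption 2.** The portfolio $\rho$ starts at $\rho_0\in\Delta$ and solves
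$$d\rho=b(\rho)\,dt+(\operatorname{diag}\rho-\rho\rho')\,\sigma(\rho)\,dW,$$
where $b,\sigma$ are smooth on $\Delta$ and solutions never leave $\Delta$. The matrix $\alpha=\sigma\sigma'$ satisfies $\alpha_{ii}>0$ and $\alpha\succeq\lambda\operatorname{diag}(\alpha_{11},\dots,\alpha_{nn})$ for a constant $\lambda>0$. The functions $w_i(x)=x_i\alpha_{ii}(x)$ extend continuously to $\overline\Delta$.

Here $\alpha$ is the covariance of stock returns when the investors are passive. Under Assumption 2 the symbols $a$, $\tau_j$ and $\mathbb Q_j$ refer to $\rho$. Thus
$$a(x)=\sum_{j,k}x_jx_k\alpha_{jk}(\mathbf e_j-x)(\mathbf e_k-x)'. \tag{2.3}$$
The driftless generator and the excess growth rate are
$$\mathcal LG=\tfrac12\operatorname{tr}(aD^2G),\qquad \gamma(x)=\frac12\sum_i\frac{a_{ii}(x)}{x_i}.$$
Since $x\cdot\alpha x\le\sum_kw_k$, the Cauchy–Schwarz inequality gives $a_{ii}/x_i=w_i+O(\sqrt{x_i})$. The *Fichera drift* of $\mathcal L$ on the closed face $\{x_i=0\}$ is therefore
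$$f_i=-\tfrac12\lim_{x_i\to0}a_{ii}/x_i=-\tfrac12w_i\ \le0 .$$
This is the drift of [11, 16], expressed in market weights.

**Proposition 2.2** (wealth equation). *Under Assumption 2, let $y$ be a continuous semimartingale. Then $h$ is self-financing at the prices (2.2) if and only if*
$$dY=y\cdot d\rho-\frac12\sum_i\rho_i\,d\langle y_i\rangle. \tag{2.4}$$
*In Stratonovich form this reads*
$$dY=y\circ d\rho+\frac14\gamma(\rho)\,dt-\frac12\sum_i\rho_i\,d\big\langle y_i+\tfrac12\log\rho_i\big\rangle. \tag{2.5}$$

*Proof.* The holdings $h$ are self-financing if and only if $\mathbf 1-h$ is. This property does not depend on the numéraire. In units of $1-V$, the prices are $\rho_ie^{y_i}$ and the noise traders have wealth $1$. The condition is thus
$$0=\sum_ie^{-y_i}d(\rho_ie^{y_i})=\sum_i\Big(\rho_i\,dy_i+d\langle\rho_i,y_i\rangle+\tfrac12\rho_i\,d\langle y_i\rangle\Big),$$
where we used $\sum_id\rho_i=0$. The product rule gives (2.4). Expanding the last bracket in (2.5) shows that the two equations agree. $\square$

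If $\rho$ is held fixed, continuous trading of finite variation does not change $Y$. So $1-e^{-Y}$ is the group's liquidation value.

**Definition 2.2.** A profile in the cleared market is *admissible* if its aggregate has the following properties.

1. *Solvency:* $Y\ge0$.
2. *Round trip:* $h(0)$ and $h(T)$ are multiples of $\mathbf 1$.
3. *Feedback form:* $y(t)=\phi(t,\rho(t),\xi(t))$, where the factor $\xi$ has any finite dimension $m$ and solves
$$d\xi=\nu_0(t,\rho,\xi)\,dt+\nu(t,\rho,\xi)\circ d\rho .$$
The functions $\phi,\nu_0,\nu$ are smooth. For $x$ in each compact subset of $\Delta$, there is $C$ with $|\nu_0|+|\nu|+|D_x\nu|\le C(1+|\xi|)$ and $|D_\xi\nu|\le C$.

The round trip convention, also used in [17], excludes gains made by inflating terminal prices. Condition 3 is the analogue of the Markovian Lipschitz system of [16]. It allows moving averages, for example. Admissible profiles are feasible by construction, and the aggregate is long-only exactly when $y\ge0$.

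## 3 Existence of relative arbitrage in finite systems

### 3.1 The supply constraint

The first theorem uses neither a clearing rule nor any regularity of the strategies.

**Theorem 3.1.** *Let Assumption 1 hold with $\mathcal O=\Delta$. Suppose that $a_{ii}(t)\le g(\mu_i(t))$ for all $i$, where $g:(0,1]\to(0,\infty)$ is continuous and*
$$\int_0^1\frac{dz}{g(z)}=\infty. \tag{3.1}$$
*Then every feasible profile with $V(T)\ge V(0)$ a.s. has $V(T)=V(0)$ a.s. In particular, there is no feasible joint relative arbitrage on any horizon.*

*Proof.* We construct a drift that keeps the weights away from the boundary and has small expected size.

Fix $j$ with $\tau_j>0$. Take $0<\varepsilon<\varepsilon_1\le\min\{1/j,1/(2n)\}$, and put
$$I=\int_\varepsilon^{\varepsilon_1}\frac{dz}{g(z)},\qquad B_i=\frac{a_{ii}}{\mu_i}\mathbf 1_{\{\mu_i<\varepsilon\}},\qquad \bar B=\sum_iB_i .$$
For $k\ge j$, let $\mathbb P_k\sim\mathbb P$ give $\mu$ the drift $B-\bar B\mu$ up to $\tau_k$. This measure agrees with $\mathbb Q_j$ up to $\tau_j$.

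Define $\Psi\in C^1[0,1]$ by $\Psi(0)=0$, $\Psi'=1$ on $[0,\varepsilon]$, $\Psi''=-1/(Ig)$ on $(\varepsilon,\varepsilon_1)$, and $\Psi'=0$ on $[\varepsilon_1,1]$. Then $0\le\Psi\le\varepsilon_1$ and $z\Psi'(z)\le\varepsilon_1$. Itô's formula applies because $\Psi'$ is Lipschitz. The drift of $\sum_i\Psi(\mu_i)$ is at least $(1-n\varepsilon_1)\bar B-n/(2I)$. Hence
$$\mathbb E^{\mathbb P_k}\int_0^{T\wedge\tau_k}\bar B\,dt\le\eta:=2n\varepsilon_1+\frac{nT}{I}. \tag{3.2}$$

Let $\psi(x)=-\sum_i\log x_i$. The drift of $\psi(\mu)$ is
$$n\bar B+\sum_i\Big(\frac{a_{ii}}{2\mu_i^2}-\frac{B_i}{\mu_i}\Big)\le n\bar B+C_\varepsilon .$$
It follows that $\mathbb P_k(\tau_k\le T)\log k\le\psi(\mu(0))+n\eta+C_\varepsilon T$. So $\mathbb P_k(\tau_k>T)\to1$.

Feasibility and $V\ge0$ bound the drift of $V$ by $h\cdot B-\bar BV\le\bar B$. By localization, Fatou's lemma and (3.2), $\mathbb E^{\mathbb P_k}V(T\wedge\tau_k)\le V(0)+\eta$. Since $V(T)\ge V(0)$,
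$$V(0)\,\mathbb P_k(\tau_k>T)+\mathbb E^{\mathbb Q_j}\big[V(T)-V(0);\ \tau_j>T\big]\le V(0)+\eta .$$
Let $k\to\infty$, then $\varepsilon\to0$, and then $\varepsilon_1\to0$. By (3.1), $\eta\to0$. Therefore $V(T)=V(0)$ a.s. on $\{\tau_j>T\}$, and we let $j\to\infty$. $\square$

The choice $g(z)=Cz$ covers every locally nondegenerate market on $\Delta$ with a bounded excess growth rate. By scaling, the bound $h_i\le1$ can be replaced by any constant. In a volatility-stabilized market, therefore, every fully invested arbitrage relative to the market holds unboundedly many shares of some company.

### 3.2 Generated strategies under clearing

From here to the end of Section 3, Assumption 2 holds. We adapt additive functional generation [18] to the variables $y$.

For smooth $G$ on $[0,T]\times\Delta$, write $\nabla_iG=DG\cdot(\mathbf e_i-x)$ and define
$$A_{ij}=\sqrt{x_ix_j}\,\alpha_{ij},\qquad H^G_{ij}=-\sqrt{x_ix_j}\,D^2G(\mathbf e_i-x,\mathbf e_j-x),\qquad \mathcal QG=\tfrac12\operatorname{tr}(H^GAH^G).$$
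The matrix $A$ has diagonal $(w_i)$, so it is bounded. The *strategy generated by $G$*, from a given $Y(0)$, is
$$y_i=\xi+G(t,\rho)+\nabla_iG(t,\rho),\qquad d\xi=-(\partial_tG+\mathcal LG+\mathcal QG)(t,\rho)\,dt. \tag{3.3}$$
Since $x\cdot\nabla G=0$, we have $Y=\xi+G(t,\rho)$. By (2.3), $\frac12\sum_i\rho_i\,d\langle y_i\rangle=\mathcal QG\,dt$. Itô's formula then gives (2.4). So (3.3) is self-financing and has feedback form.

Let $E(z)=z(1-\log z)$. Call $G$ *tame* if
$$G(t,x)=\Phi\big(t,x,E(x_1),\dots,E(x_n)\big),$$
where $\Phi$ is smooth on $[0,T]\times\mathbb R^{2n}$ and nondecreasing in its last $n$ arguments.

**Proposition 3.1.** *Let $G$ be tame, and suppose that*
$$\partial_tG+\mathcal LG\le0,\qquad G(T,\cdot)\text{ is constant},\qquad\nabla G(0,\rho_0)=0. \tag{3.4}$$
*There is $C>0$ such that, for every $\Lambda>0$, the strategy generated by $\Lambda G$ is a round trip and satisfies*
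$$Y(t)\ge Y(0)+\Lambda\big(G(t,\rho(t))-G(0,\rho_0)\big)-C\Lambda^2,\qquad y_i(t)\ge Y(t)-C\Lambda. \tag{3.5}$$

*Proof.* The functions $\nabla_i[E(x_k)]=-(\delta_{ik}-x_k)\log x_k$ are bounded below. Hence so is $\nabla_iG$, which gives the second inequality.

The $k$th coordinate of $\sqrt{x_i}(\mathbf e_i-x)$ has modulus at most $\sqrt{x_k}$. Both $\sqrt z\,E'(z)$ and $zE''(z)$ are bounded on $(0,1]$. By the chain rule $H^G$ is bounded, and so is $\mathcal QG$. The first inequality follows from (3.3) and $\mathcal Q(\Lambda G)=\Lambda^2\mathcal QG$. The last two conditions in (3.4) give the round trip. $\square$

### 3.3 The Fichera drift criterion

**Theorem 3.2.** *Under Assumption 2, the following are equivalent.*

1. *For some $i$, the Fichera drift $f_i$ is nonzero at some point of the face $\{x_i=0\}$.*
2. *For some horizon and some initial wealths, there is an admissible joint relative arbitrage.*
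3. *For every $T>0$ and all positive initial wealths with $V(0)<1$, there is an admissible, long-only, strong joint relative arbitrage.*

We use two lemmas. The first is proved in Appendix A. It needs only that $a$ is smooth and positive definite on $\mathbb T$.

**Lemma 3.1.** *Let $q>0$ be smooth on $\Delta$, with $\inf q=0$. Suppose that $\mathcal Lq\le-2\eta$ on $\{q<\eta\}$ for some $\eta>0$. For every $T>0$ there is a bounded function*
$$G(t,x)=\Theta\big(q(x)-\eta_1(T-t)\big)+\widetilde G(t,x)$$
*that satisfies (3.4) and $G(0,\rho_0)<0=G(T,\cdot)$. Here $\eta_1>0$, $\Theta$ is smooth, nondecreasing and zero on $[0,\infty)$, and $\widetilde G$ is smooth with compact support in $[0,T]\times\Delta$.*

The second lemma turns almost sure statements into deterministic ones. Fix an admissible profile. Regard $y=\phi$ and $Y=x\cdot\phi$ as functions of the state $z=(t,x,\xi)$, and introduce the vector fields
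$$Z_0=\partial_t+\nu_0\cdot D_\xi,\qquad Z_v=v\cdot D_x+(\nu v)\cdot D_\xi\quad(v\in\mathbb T).$$
Define the matrix $J(z)$ by $Jv=Z_v\phi$ for $v\in\mathbb T$, and $Jx=0$. Equation (2.5) becomes $dY=y\circ d\rho+r\,dt$, where
$$r=-\tfrac12\operatorname{tr}(Ja)-\tfrac12\sum_ix_i(JaJ')_{ii}\ \le\ \tfrac14\gamma(x). \tag{3.6}$$
A *scenario* from $z_0=(t_0,x_0,\xi_0)$ is a continuous, piecewise smooth path $x:[t_0,T]\to\Delta$ starting at $x_0$, together with the solution of $\dot\xi=\nu_0+\nu\dot x$ starting at $\xi_0$. Linear growth ensures that this solution exists.

**Lemma 3.2.** *Suppose that $Y(T)\ge c$ a.s., and fix $t_0<T$. For almost every value $z_0$ of $(t_0,\rho(t_0),\xi(t_0))$, every scenario from $z_0$ satisfies*
$$Y\ge0,\qquad \dot Y=y\cdot\dot x+r,\qquad Y(T)\ge c. \tag{3.7}$$

*Proof.* Adjoin a coordinate $\widehat Y$ with $d\widehat Y=y\circ d\rho+r\,dt$ and $\widehat Y(0)=Y(0)$. By the Markov property, for almost every $z_0$ the restarted system has $\widehat Y=Y\ge0$ and $Y(T)\ge c$ a.s. These conditions are closed under uniform convergence of paths.

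We use the following part of the Stroock–Varadhan support theorem [19]. For a Stratonovich equation with smooth, compactly supported coefficients, the solution driven by any piecewise smooth path in place of $W$ lies in the support of the law. It applies here after cutting off the coefficients outside a neighborhood of the trajectory. Every scenario is such a solution, because the diffusion matrix of $\rho$ maps onto $\mathbb T$. $\square$

*Proof of Theorem 3.2.* Clearly 3 implies 2.

**1 implies 3.** Suppose that $w_i(x^*)>0$ at a point $x^*\in\overline\Delta$ with $x^*_i=0$. Put $q(x)=E(x_i)+\theta|x-x^*|^2$. On $\overline\Delta$ this function vanishes only at $x^*$, and
$$\mathcal Lq=-\frac{a_{ii}}{2x_i}+\theta\operatorname{tr}a .$$
For small $\theta>0$ and $\eta>0$, Lemma 3.1 applies and gives a tame $G$.

Use the strategy generated by $\Lambda G$, with $Y(0)=-\log(1-V(0))>0$. For small $\Lambda$, (3.5) gives $y\ge0$ and
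$$Y(T)\ge Y(0)+\tfrac12\Lambda|G(0,\rho_0)|. \tag{3.8}$$
Thus $V(T)>V(0)$ a.s. By Proposition 2.1, the profile $h^\ell=hV^\ell(0)/V(0)$ has the required properties.

**2 implies 1.** Assume that each $w_i$ vanishes on $\{x_i=0\}$. Take an admissible profile with $Y(T)\ge c$ a.s., and a state $z_0$ as in Lemma 3.2. The main task is to prove that
$$Y(z_0)\ge c. \tag{3.9}$$

*Step 1: the reachable set.* Let $\mathcal R$ be the closure in $[t_0,T]\times\Delta\times\mathbb R^m$ of the set of states visited by scenarios from $z_0$. Keeping $x$ constant shows that $\mathcal R$ is invariant under the forward flow of $Z_0$. Moving $x$ arbitrarily fast shows that $\mathcal R\cap\{t<T\}$ is invariant under the local flows of all $Z_v$.

By (3.7) and continuity, $Y\ge0$ on $\mathcal R$, and $Y\ge c$ on $\mathcal R\cap\{t=T\}$. For the latter, extend the approximating scenarios to time $T$ with $x$ constant. On $\mathcal R\cap\{t<T\}$ we also have
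$$Z_0Y=r,\qquad Z_vY=y\cdot v .$$
Since $Y=x\cdot y$, the second identity gives $x'J=0$. Put $H_{ij}=-\sqrt{x_ix_j}\,J_{ij}$. Then (2.3) and (3.6) give
$$2r=\operatorname{tr}(HA)-\operatorname{tr}(HAH'). \tag{3.10}$$

*Step 2: a minimum point.* Fix $\eta>0$. For $\theta_1,\theta_2\in(0,\min\{1,\eta\})$, to be chosen below, let
$$F=Y-\eta t+\theta_1\psi(x)+\theta_2\log(1+|\xi|^2),\qquad\psi(x)=-\sum_i\log x_i .$$
The set $\mathcal S=\{z\in\mathcal R:F(z)\le F(z_0)\}$ is compact, because $Y\ge0$. Its projection on $\Delta$ lies in a compact set that does not depend on $\theta_2$. Over that set, Definition 2.2 bounds $Z_0$ and $Z_uZ_v$ applied to $\log(1+|\xi|^2)$, for unit vectors $u,v$. The constants in the terms $O(\theta_2)$ below may therefore depend on $\theta_1$ and $\eta$, but not on $\theta_2$.

Let $t^*$ be the largest time in $\mathcal S$, and suppose that $t^*<T$. Let $z^*\in\mathcal S$ minimize $F$ over $\mathcal R\cap\{t=t^*\}$. We claim that the bilinear form
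$$\mathcal B(u,v)=Z_uZ_vF(z^*)=v\cdot Ju+\theta_1\sum_i\frac{u_iv_i}{x_i^2}+O(\theta_2)|u||v| \tag{3.11}$$
is nonnegative and symmetric on $\mathbb T$. Minimality along the flow of $Z_v$ gives $\mathcal B(v,v)\ge0$. Next, follow $Z_u,Z_v,-Z_u,-Z_v$ for a time $s$ each. This stays in $\mathcal R\cap\{t=t^*\}$ and changes $F$ by $s^2[Z_u,Z_v]F(z^*)+O(s^3)$. So $[Z_u,Z_v]F(z^*)\ge0$. Exchanging $u$ and $v$ proves symmetry.

For $\zeta\in\mathbb R^n$, put $u(\zeta)=\sum_j\zeta_j\sqrt{x_j}(\mathbf e_j-x)\in\mathbb T$. Then $\tilde\zeta\cdot H\zeta=-u(\tilde\zeta)\cdot Ju(\zeta)$. By (3.11), at $z^*$ we can write $H=M+O(\theta_2)$, where $M$ is symmetric and
$$\zeta\cdot M\zeta\le\theta_1\sum_i\frac{u(\zeta)_i^2}{x_i^2}\le2\theta_1\Big(\sum_i\frac{\zeta_i^2}{x_i}+n|\zeta|^2\Big). \tag{3.12}$$

*Step 3: the rate of gain at that point.* Assumption 2 gives $A\succeq\lambda\operatorname{diag}(w)$. Also $\operatorname{tr}(HAH')\ge\frac12\operatorname{tr}(MAM)-O(\theta_2^2)$. Hence (3.10) yields
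$$2r(z^*)\le\sum_{i,j}A_{ij}M_{ij}-\frac\lambda2\sum_{i,j}w_jM_{ij}^2+O(\theta_2). \tag{3.13}$$
Fix $\varepsilon>0$ and let $\mathcal I=\{i:x_i<\varepsilon\}$. By symmetry of $M$, the terms of the first sum with an index in $\mathcal I$ contribute at most
$$2\sum_{i\in\mathcal I}\sum_j\sqrt{w_iw_j}\,|M_{ij}|\le\frac{2n}\lambda\sum_{i\in\mathcal I}w_i+\frac\lambda2\sum_{i,j}w_jM_{ij}^2 .$$
The remaining block of $A$ is a sum of matrices $\zeta\zeta'$ with $\zeta$ vanishing on $\mathcal I$. Applying (3.12) to each of these vectors, we obtain
$$2r(z^*)\le\frac{2n}\lambda\sum_{i\in\mathcal I}w_i+2\theta_1\Big(n+\frac1\varepsilon\Big)\sum_iw_i+O(\theta_2).$$
The first term tends to zero with $\varepsilon$, uniformly in $x$, because the Fichera drifts vanish.

Choose $\varepsilon$, then $\theta_1$, then $\theta_2$ small enough that this estimate forces
$$Z_0F(z^*)=r(z^*)-\eta+O(\theta_2)<0 .$$
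The flow of $Z_0$ from $z^*$ then gives points of $\mathcal S$ at times later than $t^*$, a contradiction.

Hence $\mathcal S$ contains a point with $t=T$. At that point
$$c\le Y\le F(z_0)+\eta T\le Y(z_0)+\eta\big(T+\psi(x_0)+\log(1+|\xi_0|^2)\big).$$
Letting $\eta\to0$ proves (3.9).

*Step 4: conclusion.* If $V(T)\ge V(0)$ a.s., the round trip condition lets us take $c=Y(0)$. By (3.9) and continuity, $Y(t)\ge Y(0)$ for all $t$, a.s. By (2.4), $Y(\cdot\wedge\tau_j)$ is a nonnegative $\mathbb Q_j$-supermartingale. It is therefore constant. Thus $V(T)=V(0)$ a.s., and Proposition 2.1 excludes joint relative arbitrage. $\square$

**Remark 1.** The equivalence is false in the frictionless theory. Take $n=2$ and $\alpha=\operatorname{diag}(x_i^{-1/2})$. The Fichera drifts vanish, but $a_{11}\sim x_1^{3/2}$. By Feller's test the driftless diffusion reaches the boundary, so an unconstrained price taker has a relative arbitrage [11].

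**Remark 2.** The test (3.1) is sharp. Let $\mu$ be a diffusion with smooth covariance that satisfies Assumption 1 on $\Delta$. Suppose that $a_{11}\ge g(x_1)$ for small $x_1$, where $g>0$ is smooth and $\int_0^1dz/g<\infty$. Lemma 3.1 applies to $q(x)=\int_0^{x_1}\int_s^1g(z)^{-1}dz\,ds$, and the resulting $G$ has bounded gradient. For $V(0)<1$, hold $h=V\mathbf 1+\varepsilon\nabla G(t,\mu)$ until $V$ reaches $(1+V(0))/2$, and hold the market afterwards. For small $\varepsilon$ this is feasible, and Itô's formula gives $V(T)>V(0)$ a.s.

## 4 The $N$ player game

### 4.1 Exact equilibrium

The equilibrium of [16, Section 4.2] is a fixed point. Each investor solves the optimal arbitrage problem in the market generated by the whole profile, taking that market as given.

For a claim $\Xi\ge0$, let $\operatorname{cost}(\Xi)$ be the infimum of the initial values of nonnegative wealth processes in the market $\mu$ that are at least $\Xi$ at time $T$. No supply constraint is imposed in this infimum.

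**Definition 4.1.** A profile is an *$\varepsilon$-equilibrium* if it meets the targets (2.1) and
$$V^\ell(0)\le(1+\varepsilon)\operatorname{cost}\big(e^{c_\ell}\mathcal V(T)\big),\qquad\ell=1,\dots,N.$$
It is an *equilibrium* if this holds with $\varepsilon=0$.

Call the market *complete* if there is a positive process $L$ with $L(0)=1$ and two properties. Its product with every wealth process is a local martingale, and $\operatorname{cost}(\Xi)=\mathbb E[L(T)\Xi]$ for bounded $\Xi\ge0$. This is the valuation used in [16, Proposition 3.2].

**Theorem 4.1.** *Suppose that a feasible profile is an equilibrium, and that its market is complete and satisfies Assumption 1. Then every investor holds the market portfolio, and the market admits no arbitrage relative to that portfolio on $[0,T]$.*

*Proof.* Each $LV^\ell$ is a supermartingale, so
$$V^\ell(0)\le\mathbb E[L(T)e^{c_\ell}\mathcal V(T)]\le\mathbb E[L(T)V^\ell(T)]\le V^\ell(0).$$
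Hence $LV^\ell$ is a martingale and (2.1) holds with equality. This gives $V(T)=\kappa$ and $V^\ell(T)=p_\ell\kappa$.

We find $\theta>0$ such that, for every $S\in(0,T]$,
$$V(S)=\kappa\text{ a.s.}\quad\Longrightarrow\quad V\ge\kappa/2\text{ on }[(S-\theta)^+,S]. \tag{4.1}$$
Fix $x^\circ\in\mathcal O$. By convexity, $K_1=x^\circ+e^{-\kappa/4}(\overline{\mathcal O}-x^\circ)$ is a compact subset of $\mathcal O$. Choose $d>0$ so that the closed $2d$-neighborhood $K_2$ of $K_1$ also lies in $\mathcal O$. Put $\theta=d^2/(4nC_{K_2})$.

Fix $t\in[(S-\theta)^+,S)$. Work on the event $\{\mu(t)\in K_0\}$, where $K_0\subset\mathcal O$ is any compact convex set containing $x^\circ$. For small $\eta$, change measure in two phases.

On $[t,t+\eta]$, give $\mu$ the drift $\kappa(x^\circ-\mu)/(4\eta)$, and stop if it leaves a fixed compact neighborhood of $K_0$. The noiseless path stays in $K_0$ and ends in $K_1$. The noise is $O(\sqrt\eta)$ in $L^2$, uniformly on the interval. With conditional probability $1-O(\eta)$, therefore, the process is not stopped and ends within distance $d$ of $K_1$. Stop at $t+\eta$ if it ends farther away.

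On $[t+\eta,S]$, give $\mu$ zero drift, and stop if it leaves $K_2$. By Doob's inequality this has conditional probability at most $nC_{K_2}\theta/d^2=1/4$.

Feasibility gives $h\cdot(x^\circ-\mu)\le1-V\le1$, so the accumulated drift of $V$ is at most $\kappa/4$. Since $V\ge0$ and $V(S)=\kappa$,
$$V(t)+\kappa/4\ge\kappa\big(3/4-O(\eta)\big).$$
Letting $\eta\to0$ and exhausting $\mathcal O$ by the sets $K_0$ proves (4.1).

On the interval in (4.1), the local martingale $L$ is dominated by the martingale $2LV/\kappa$. So $L$ is a martingale there, and
$$V(t)=\kappa\,\mathbb E[L(S)\mid\mathcal F_t]/L(t)=\kappa .$$
Starting from $S=T$ and iterating, we find that $L$ is a martingale on $[0,T]$. This excludes arbitrage relative to the market. It also gives $V^\ell\equiv p_\ell\kappa$. Nondegeneracy then forces $h^\ell=p_\ell\kappa\mathbf 1$ almost everywhere. $\square$

The theorem resembles the paradox of Grossman and Stiglitz [15]. If the passive market offers an arbitrage, passive investing is not an equilibrium. Yet exploiting an arbitrage optimally takes more shares than exist.

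### 4.2 Approximate equilibrium for a small group

We return to the cleared market of Assumption 2. Let $U(s,x)$ be the probability that the diffusion with generator $\mathcal L$, started at $x$, stays in $\Delta$ through time $s$. This is the optimal arbitrage function of [11]. Write
$$U_0=U(T,\rho_0)=\lim_j\mathbb Q_j(\tau_j>T)>0 .$$

**Theorem 4.2.** *Let Assumption 2 hold and let $\kappa<1$.*

1. *Every admissible profile that meets the targets (2.1) has $V(0)\ge1-(1-\kappa)^{U_0}$.*
2. *Suppose that every $f_i$ is negative on its whole closed face. Then $U_0<1$. For each $\varepsilon>0$ there is $\kappa_0>0$ with the following property. For all $N,\delta,c_1,\dots,c_N$ with $\kappa<\kappa_0$, there is an admissible $\varepsilon$-equilibrium that is a strong joint relative arbitrage and has $V(0)\le(1+\varepsilon)\kappa U_0$.*

The construction uses the following lemma, proved in Appendix A.

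**Lemma 4.1.** *Under the hypothesis of part 2, for every $\eta>0$ there is a tame $G\ge0$ that satisfies (3.4), $G(T,\cdot)\ge1$ and $G(0,\rho_0)\le U_0+\eta$.*

*Proof of Theorem 4.2.* Put $\Lambda=-\log(1-\kappa)$. If $Y(T)\ge c\ge0$ a.s., the $\mathbb Q_j$-supermartingale property of $Y(\cdot\wedge\tau_j)$ gives $Y(0)\ge cU_0$. Taking $c=\Lambda$ proves part 1. Applying the same inequality to the strategy in (3.8) shows that $U_0<1$ in part 2.

Take $G$ from Lemma 4.1 and $C$ from Proposition 3.1. Use the strategy generated by $\Lambda G$, with
$$Y(0)=\Lambda G(0,\rho_0)+C\Lambda^2,\qquad h^\ell=p_\ell h .$$
By (3.5), $Y(t)\ge\Lambda G(t,\rho(t))$. So the profile is admissible, $V(T)\ge\kappa$, and the targets are met. For small $\kappa$,
$$V(0)\le Y(0)\le\kappa(U_0+2\eta).$$

It remains to bound a price taker's cost. Fix $j$ with $\mathbb Q_j(\tau_j>T)\ge U_0-\eta$. By (2.2), $\mu=\Pi_\Lambda(t,\rho)$, where the $i$th coordinate of $\Pi_\Lambda(t,x)$ is proportional to $x_i\exp(\Lambda\nabla_iG(t,x))$. As $\Lambda\to0$, this map converges to the identity, together with its derivatives, on compact sets.

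For small $\Lambda$, give $\rho$ the drift
$$-(D\Pi_\Lambda)^{-1}(\partial_t+\mathcal L)\Pi_\Lambda=O(\Lambda)$$
up to $\tau_j$. Under the resulting measure $\mu(\cdot\wedge\tau_j)$ is a martingale. By Girsanov's formula, the probability of $\{\tau_j>T\}$ tends to $\mathbb Q_j(\tau_j>T)$. Since $e^{c_\ell}\mathcal V(T)\ge p_\ell\kappa$, for small $\kappa$ we obtain
$$\operatorname{cost}\big(e^{c_\ell}\mathcal V(T)\big)\ge p_\ell\kappa(U_0-2\eta).$$
Choose $\eta$ with $U_0+2\eta<\min\{1,(1+\varepsilon)(U_0-2\eta)\}$. Then the profile is an $\varepsilon$-equilibrium with the stated bound on $V(0)$. Also $V(0)<\kappa\le V(T)$, so Proposition 2.1 completes the proof. $\square$

### 4.3 Optimal arbitrage for cooperating investors

Suppose that the group starts with a fraction $v\in(0,1)$ of the market. Define its *capacity*
$$\Gamma(v,T)=\sup\ \operatorname*{ess\,inf}\ \log\frac{1-v}{1-V(T)},$$
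where the supremum is over admissible profiles with $V(0)=v$. Let $\kappa<1$. By Proposition 2.1, the targets can be met from total capital $v$, suitably divided, if $\log\frac{1-v}{1-\kappa}<\Gamma(v,T)$. They cannot be met if the reverse strict inequality holds.

**Theorem 4.3.** *Let Assumption 2 hold, and put $\gamma_*=\inf_\Delta\gamma$. Then*
$$\frac{\gamma_*T}4-C(v,n)\le\Gamma(v,T)\le\frac{\gamma(\rho_0)T}4,\qquad\lim_{T\to\infty}\frac{\Gamma(v,T)}T=\frac{\gamma_*}4 .$$
*The lower bound holds already for long-only strategies. If $v\ge1-n^{-1/2}$, one may take $C(v,n)=\frac12\log n$.*

*Proof.* For a round trip, the logarithm in the definition equals $Y(T)-Y(0)$.

*Upper bounds.* Suppose that $Y(T)\ge c$ a.s. Apply Lemma 3.2 to the scenario with constant $x$, and use (3.6). This gives
$$c\le Y(t_0)+\tfrac14\gamma(\rho(t_0))(T-t_0)\quad\text{a.s.} \tag{4.2}$$
The case $t_0=0$ is the stated upper bound.

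For the limit, let $T>1$, and take a small ball in $\Delta$ on which $\gamma\le\gamma_*+\eta$. For large $j$, the event that $\tau_j>1$ and $\rho(1)$ lies in the ball has $\mathbb Q_j$-probability $\bar p>0$. This number depends on neither $T$ nor the strategy. By the supermartingale property, $Y(1)\le Y(0)/\bar p$ on a part of that event of positive probability. Then (4.2) gives
$$\Gamma(v,T)\le Y(0)/\bar p+(\gamma_*+\eta)T/4 .$$
Divide by $T$, let $T\to\infty$, and then let $\eta\to0$.

*Lower bound.* Passive investing shows that $\Gamma\ge0$, so assume $\gamma_*>0$. Let $\mathcal H(x)=-\sum_ix_i\log x_i$, which lies in $[0,\log n]$. Take $G=\theta(t)\mathcal H(x)$, where $\theta$ is smooth, has values in $[0,\frac12]$, and vanishes at $0$ and $T$. Then (3.3) becomes
$$y_i=\xi-\theta\log\rho_i,\qquad\dot\xi=\theta(1-\theta)\gamma(\rho)-\dot\theta\,\mathcal H(\rho),\qquad\xi(0)=Y(0). \tag{4.3}$$
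This is a round trip, and it is long-only if $\xi\ge0$. Moreover,
$$\dot\xi\ge\theta(1-\theta)\gamma_*-(\dot\theta)^+\log n .$$

First raise $\theta$ quickly to $\theta_0=\min\{\frac12,Y(0)/\log n\}$, which keeps $\xi\ge0$. If $\theta_0<\frac12$, hold it there for a time $t_1=\log n/(\theta_0\gamma_*)$. During that time $\xi$ gains at least $\frac12\log n$, which pays for raising $\theta$ to $\frac12$. If $\theta_0=\frac12$, put $t_1=0$. Keep $\theta=\frac12$ until just before $T$, and then lower it to zero.

Letting the transitions become arbitrarily short gives
$$\Gamma(v,T)\ge\tfrac14\gamma_*(T-t_1)-\tfrac12\log n .$$
For $T\le t_1$ this bound is negative and holds trivially. Finally, $\gamma_*t_1$ depends only on $v$ and $n$, and it vanishes when $v\ge1-n^{-1/2}$. $\square$

**Example 4.1.** In the volatility-stabilized market [13], $\alpha=\operatorname{diag}(1/x_i)$. Then $a_{ii}=x_i(1-x_i)$, $f_i=-\frac12$ and $\gamma\equiv(n-1)/2$.

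If prices follow this model regardless of the investors' trades, Theorem 3.1 shows that no feasible sure gain exists. If it is the noise traders' portfolio that follows the model, then for every $T$ and every $v\ge1-n^{-1/2}$,
$$\frac{(n-1)T}8-\frac12\log n\le\Gamma(v,T)\le\frac{(n-1)T}8 .$$
The two conclusions are consistent. While $\theta=\frac12$, equations (2.2) and (4.3) give $\mu_i\propto\sqrt{\rho_i}$. The variance rate of $\mu_i$ then stays of order one near the face $\{\mu_i=0\}$, so the cleared market fails the test (3.1).

**Remark 3.** The constant $\frac14$ also arises in discrete time, with no regularity imposed on strategies; compare the binomial limits in [9]. There, self-financing says that the numbers $\pi_i(t)=\rho_i(t)e^{y_i(t)-y_i(t-1)}$ sum to one. Under the rule $y_i=\xi-\frac12\log\rho_i$, along every path,
$$\xi(t)-\xi(t-1)=-\log\sum_i\sqrt{\rho_i(t-1)\rho_i(t)} .$$
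To second order this is $\frac18\sum_i(\rho_i(t)-\rho_i(t-1))^2/\rho_i(t)$, the discrete form of $\frac14\gamma\,dt$.

No round trip gains more per step when $\rho$ alternates between two points $x$ and $\tilde x$. Indeed, a gain $c$ over $2k$ steps gives $\prod_t\pi_i(t)=(x_i\tilde x_i)^ke^c$. The arithmetic–geometric mean inequality then yields $e^{c/(2k)}\sum_i\sqrt{x_i\tilde x_i}\le1$.

## 5 Discussions and Future work

In the markets of Theorem 3.1, a sure gain requires ever larger stakes in a company as it shrinks, and finite supply prevents this. Under clearing, the unbounded quantity is $y_i=-\log(1-h_i)$, so the stake stays below one. The investors pay for this through the quadratic variation term in (2.4). A nonzero Fichera drift is exactly what allows the gain near the boundary to cover that cost.

The results have three limitations.

- The noise traders follow a portfolio that does not react to prices. Other demand curves may change both the boundary criterion and the capacity.
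- The necessity part of Theorem 3.2 and the upper bounds in Theorem 4.3 concern the feedback class of Definition 2.2. We do not claim them for arbitrary semimartingale holdings. In related models, arbitrarily fast trading of finite variation removes the quadratic variation cost [1, 5]. Theorems 3.1 and 4.1 have no such restriction.
- Sections 4.1 and 4.2 treat price-taking investors, and Section 4.3 treats full cooperation. We have not solved the game in which each investor separately accounts for his or her own effect on prices. Theorem 4.3 bounds the aggregate sure gain in any admissible outcome of that game. How much of it survives as $N$ grows remains open.

## Appendix A Proofs

*Proof of Lemma 3.1.* Decrease $\eta$ so that $\eta<q(\rho_0)$, and put $\eta_1=\eta/(1+T)$. Let $\Theta$ be smooth and concave, with $\Theta=0$ on $[0,\infty)$ and $\Theta'>0$ on $(-\infty,0)$. The function $G_1=\Theta(q-\eta_1(T-t))$ is bounded. It vanishes at $t=T$ and near $(0,\rho_0)$. By concavity,
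$$(\partial_t+\mathcal L)G_1\le\Theta'\cdot(\eta_1+\mathcal Lq)\le-\eta\,\Theta'\le0 .$$
The left side is strictly negative where $q<\eta_1(T-t)$.

We transport this strict gain to $\rho_0$. Choose a point $x^1$ and a radius $R>0$ such that $q<\eta_1T/4$ on the closed ball $\overline B(x^1,R)$, and such that the closed $R$-neighborhood of the segment $[\rho_0,x^1]$ lies in $\Delta$. Let $\bar x(t)$ be a smooth path on that segment, with $\bar x(0)=\rho_0$ and $\bar x(t)=x^1$ for $t\ge T/2$. Put
$$s=R^2-|x-\bar x(t)|^2,\qquad\beta(s)=e^{-1/s}\mathbf 1_{\{s>0\}} .$$
On $\{s>0\}$, local nondegeneracy gives constants $c_0,C>0$, independent of $K$, such that
$$(\partial_t+\mathcal L)\big(e^{Kt}\beta(s)\big)\ge e^{Kt}\beta(s)\Big[K-\frac C{s^3}+\frac{c_0(R^2-s)}{s^4}\Big].$$
For small $s$ the last term dominates. For the remaining $s$, a large $K$ makes the bracket nonnegative.

Let $\chi(t)$ be smooth and nonincreasing, equal to $1$ on $[0,T/2]$ and to $0$ on $[3T/4,T]$. Put $G_2=-\chi e^{Kt}\beta(s)$. Then $(\partial_t+\mathcal L)G_2\le0$ outside the compact set $[T/2,3T/4]\times\overline B(x^1,R)$. On that set, $(\partial_t+\mathcal L)G_1$ is strictly negative. So $G=G_1+\theta G_2$ satisfies the differential inequality for small $\theta>0$.

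Finally, $G(T,\cdot)=0$, $\nabla G(0,\rho_0)=0$ and $G(0,\rho_0)=-\theta\beta(R^2)<0$. $\square$

*Proof of Lemma 4.1.* Extend $U(s,x)$ by $1$ for $s\le0$. This function is smooth on $\mathbb R\times\Delta$ and solves $\partial_sU=\mathcal LU$. Indeed, the survival probabilities of smooth subdomains, extended in the same way, are continuous across $s=0$ and solve the equation on both sides. They are thus smooth solutions, and interior parabolic estimates pass this property to their increasing limit $U$.

We replace $U$ near the boundary by tame barriers. Fix $\varepsilon\in(0,\frac14)$, and choose $s_0\in(0,T)$ with $U(T-s_0,\rho_0)\le U_0+\varepsilon$. Let $k$ be smooth and nonincreasing, with $k(0)=2$ and $k=\varepsilon$ on $[s_0,\infty)$. Define
$$u_0=U(T-t-s_0,x)+3\varepsilon,\qquad u_i=k(T-t)+KE(x_i),\quad i=1,\dots,n .$$
By the hypothesis on the Fichera drifts, there is $d>0$ such that $a_{ii}\ge2d\,x_i$ whenever $x_i\le d$. Choose $K$ with $Kd\ge\max\{2,\sup|k'|\}$. Then $(\partial_t+\mathcal L)u_i\le0$ where $x_i\le d$. Where $x_i>d$, we have $u_i\ge2>u_0+\varepsilon$.

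Let $\mathfrak m$ be the convolution of the minimum function on $\mathbb R^{n+1}$ with a smooth, even probability density supported in $[-\varepsilon/2,\varepsilon/2]^{n+1}$. It is smooth, concave and nondecreasing, and it lies within $\varepsilon/2$ of the minimum. It does not depend on any argument that exceeds the minimum by more than $\varepsilon$. Hence $u=\mathfrak m(u_0,\dots,u_n)$ satisfies
$$(\partial_t+\mathcal L)u\le0,\qquad u\ge0,\qquad u(T,\cdot)=1+3\varepsilon,\qquad u(0,\rho_0)\le U_0+5\varepsilon .$$

To see that $u$ is tame, take a cutoff $\chi\in C_c^\infty(\Delta)$ with values in $[0,1]$, equal to $1$ where $KE(x_i)\ge\varepsilon/2$ for all $i$. Replacing $U$ by $\chi U+1-\chi$ in $u_0$ does not change $u$. If $T-t\le s_0$, this is because $U=1$. If $T-t\ge s_0$ and $\chi\ne1$, then some $u_i<3\varepsilon/2$, while both versions of $u_0$ are at least $3\varepsilon$. The modified $u_0$ extends smoothly to $[0,T]\times\mathbb R^n$, so $u$ is tame.

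It remains to remove the initial gradient. Take $l\in C_c^\infty(\Delta)$ with $|l|\le\varepsilon$ and $\nabla l(\rho_0)=\nabla u(0,\rho_0)$. Put $C_l=\sup|\mathcal Ll|$. Let $\chi_0$ be smooth and nonincreasing, with $\chi_0(0)=1$, $\chi_0(T)=0$ and $C_l\int_0^T\chi_0\le\varepsilon$. Set
$$G=u+\chi_0(t)\big(\varepsilon-l(x)\big)+C_l\int_t^T\chi_0(s)\,ds .$$
The added function takes values in $[0,3\varepsilon]$ and vanishes at $T$. Applying $\partial_t+\mathcal L$ to it gives a nonpositive result. Thus $G\ge0$ is tame and satisfies (3.4), with $G(T,\cdot)\ge1$ and $G(0,\rho_0)\le U_0+8\varepsilon$. Take $\varepsilon\le\eta/8$. $\square$
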